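# What Rare Classes Cost Black Box Shift Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, Black Box Shift Estimation (BBSE) recovers the test label distribution by inverting a predictor's confusion matrix. When the classes are long-tailed, some columns of that matrix are never observed. We ask how much this corrupts estimates for the *common* classes. The answer is a power law whose exponent depends on the quality of the predictor. Let $\gamma$ bound from below the canonical correlations between label and prediction. We give an explicit exponent $\kappa(\gamma)\in(1/2,1]$ such that a perturbation of mass $\delta$ causes worst-case error of order $\delta^{\kappa}$. With $k$ classes, $n$ labeled examples and $m$ unlabeled examples, the minimax error for the test accuracy, or for the prevalence of one common class, is
$$n^{-1/2}+m^{-1/2}+(k/n)^{\kappa}$$
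up to logarithmic factors. This holds for all $\gamma\in(0,1)$ except the transition point $1/\sqrt2$, where we determine only the exponent. The exponent tends to $1/2$ as $\gamma\to0$, equals $3/4$ at $\gamma=1/3$, and equals $1$ exactly when $\gamma\ge1/\sqrt2$.

## 1 Introduction

A hospital runs a classifier $f$ that distinguishes thousands of diagnoses. A few are common and most are rare. The case mix changes, and the hospital wants to know the new rate of pneumonia and the new accuracy of $f$. BBSE (Lipton et al., 2018) answers both questions by solving a linear system in the confusion matrix of $f$. However, the labeled data contain no example of many rare diagnoses, so the estimated matrix is singular.

Suppose the missing diagnoses together account for a fraction $\delta$ of patients, and pneumonia itself has abundant data. *How wrong can the missing classes make the estimate for pneumonia?*

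There are two natural guesses. Only a fraction $\delta$ of patients is unaccounted for, which suggests an error of order $\delta$. A perturbation bound based on singular values gives $\sqrt\delta$. The difference matters, because $\delta$ can be of order $k/n$. Under the first guess, the usual $n^{-1/2}$ rate takes over at $n\approx k^2$. Under the second, it never holds with a constant independent of $k$.

We show that the second guess is always too pessimistic, and that the first is right only for good predictors. The mechanism is a cascade. A classifier tends to mistake rare classes for less rare ones. An error in the count of a rare class is therefore charged to a less rare class. Adjusting for that class's low recall magnifies the error, which is then charged to a more common class, and so on. The conditioning of the confusion matrix limits how quickly the error can grow, and we find the exact limit.

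Our contributions are:

1. A sensitivity bound for confusion matrices that is independent of $k$ and has the optimal exponent $\kappa(\gamma)$ (Theorem 2).
2. An estimator of any bounded test loss with error $O(n^{-1/2}+m^{-1/2}+(k\log n/n)^\kappa)$, for arbitrary unknown class frequencies (Theorem 3).
3. A lower bound for all estimators that matches up to logarithms, even when $f$ is the Bayes classifier (Theorem 4).
4. The exact order of the error when label shift holds only approximately (Proposition 6).

In earlier guarantees, a better predictor improves a multiplicative factor. Here it improves the rate of convergence.

## 2 Prior Work

Confusion matrix adjustment is classical (see Saerens et al., 2002). Lipton et al. (2018) bound its error in terms of the smallest singular value of the joint confusion matrix. Azizzadenesheli et al. (2019) regularize the estimator and sharpen the bound, and Garg et al. (2020) give a parallel analysis of maximum likelihood. That singular value is at most the frequency of the rarest class, so bounds based on it are uninformative in our setting. Dussap et al. (2023) avoid explicit dependence on the rarest frequency. Their labeled-data term is $\|w\|_2/\sqrt n$ times an empirical conditioning factor, and is of order at least $\sqrt{k/n}$ when the weights $w$ are near one. They also study contaminated test data, as does Lecestre (2025).

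Tian et al. (2023) and Lee et al. (2025) develop semiparametric theory for label shift, and Li et al. (2026) construct confidence regions for the weights. Our estimator has the doubly robust form of Robins et al. (1994), a direction that Lipton et al. suggest. We claim no novelty for that form.

The closest statistical analogue is due to Zeng et al. (2024). For treatment effects with a $k$-valued covariate, they obtain the rate $n^{-1/2}+k/n$ up to logarithms. No matrix is inverted there, and the exponent is always one. Our lower bound uses moment matching for the function $1/t$, as in Wu & Yang (2019) and Ma et al. (2022).

Theorem 2 has relatives in analysis. Invertibility on $L^2$ extends to nearby $L^r$ spaces (Shneiberg, 1974; compare Meyers, 1963), which would give *some* exponent above $1/2$. Testing an $L^2$ inequality on a truncated power of the unknown function goes back to Moser (1960). To our knowledge, the exact exponent for conditional expectation operators is new, as is its role as a minimax rate.

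## 3 Problem setup

Let $\mathcal Y$ be a set of $k$ labels, let $f:\mathcal X\to\mathcal Y$ be a fixed predictor, and write $\hat y=f(x)$. We observe $n$ iid pairs $(x,y)$ from a source $P$ and, independently, $m$ iid features $x'$ from a target $Q$. Define
$$C_{ij}=p(\hat y=i,y=j),\qquad \nu_j=p(y=j),\qquad \nu'_i=p(\hat y=i),\qquad \mu_i=q(\hat y=i),$$
and $w_j=q(y=j)/\nu_j$. Fix $\gamma\in(0,1)$ and $W\ge2$. We use quantitative versions of the three assumptions behind BBSE:

- **A.1** $q(x\mid y)=p(x\mid y)$.
- **A.2** $w_j\le W$ for all $j$.
- **A.3** All entries of $\nu,\nu'$ are positive, and the matrix $A_{ij}=C_{ij}/\sqrt{\nu'_i\nu_j}$ has smallest singular value at least $\gamma$.

The class frequencies are unknown and may be arbitrarily small.

The singular values of $A$ are the canonical correlations between $y$ and $\hat y$. Thus A.3 says that for every $v:\mathcal Y\to\mathbb R$,
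$$\mathbb E_P\big[(\mathbb E_P[v(y)\mid\hat y])^2\big]\ \ge\ \gamma^2\,\mathbb E_P[v(y)^2].\tag{1}$$
Since $A$ is square, (1) also holds with $y$ and $\hat y$ exchanged.

This normalization separates the quality of $f$ from class imbalance. A perfect predictor has $A=I$ for any frequencies, and uniform marginals give $A=kC$. It also has a direct statistical meaning. Suppose $C$ is known and there is no shift. Then $\sigma_{\min}(A)^{-2}$ is the largest factor by which BBSE inflates the variance of an estimate of $\mathbb E_Qv(y)$, relative to observing the test labels.

Given a loss $\ell:\mathcal X\times\mathcal Y\to[0,1]$, our goal is to estimate $\theta=\mathbb E_Q\ell(x,y)$. Examples are the error rate of $f$ and the prevalence of a class. With $a_j=\mathbb E_P[\ell(x,y)\mathbf 1\{y=j\}]$, A.1 gives
$$\mu=Cw,\qquad \theta=a^\top w.$$

For a positive vector $d$, write $\|v\|_d^2=\sum_jd_jv_j^2$. The dual norm is $\|\cdot\|_{1/d}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\gamma$ and $W$.

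## 4 Main results

For $g\ge1$ and $r\in[1,2]$, define
$$F(g,r)=\frac{g-g^{r/2}}{\sqrt{(1+g)(g+g^r)}},\qquad \Gamma(r)=\sup_{g\ge1}F(g,r).$$

**Lemma 1.** *$F$ is nonincreasing in $r$, and $0\le F(g,r)\le g^{(1-r)/2}$. The function $\Gamma$ is continuous and strictly decreasing, with $\Gamma(1)=1/\sqrt2$ and $\Gamma(2)=0$. For $1<r<2$, the supremum is attained at some $g>1$.*

The proof is in Appendix A. Our exponent is
$$\kappa=\kappa(\gamma)=\begin{cases}1/\Gamma^{-1}(\gamma),&\gamma<1/\sqrt2,\\ 1,&\gamma\ge1/\sqrt2.\end{cases}$$

In all upper bounds we assume $\gamma\ne1/\sqrt2$. At $\gamma=1/\sqrt2$ they hold with every exponent below $1$, because A.3 then holds for every smaller $\gamma$.

### 4.1 Sensitivity of the linear system

**Theorem 2 (Sensitivity).** *There is $H=H(\gamma)\ge1$ such that, under A.3, every $v$ with $\|v\|_\infty\le1$ satisfies*
$$\sum_j\nu_j|v_j|\ \le\ H\,\|Cv\|_1^{\kappa}.\tag{2}$$
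*Conversely, for every sufficiently small $\delta>0$, there are a source satisfying A.3 with $k\lesssim\log(1/\delta)$ and a vector $v$ such that $\|v\|_\infty\le1$, $\|Cv\|_1=\delta$ and $\sum_j\nu_j|v_j|\gtrsim\delta^\kappa$.*

To interpret (2), take $v=(w-w')/W$ for two candidate weight vectors. Up to the factor $W$, the left side is the $\ell_1$ distance between the two label distributions, and $\|Cv\|_1$ is the distance between the prediction distributions they induce. Applying (1) to $v$ itself yields only the exponent $1/2$. The proof applies it to a nonlinear function of $v$.

*Proof of (2).* The converse is proved in Section 4.3. Let $V=v(y)$ under $P$, and let $\delta=\|Cv\|_1=\mathbb E\,|\mathbb E[V\mid\hat y]|$. Since $C$ is invertible, we may assume $\delta>0$.

**Reduction to two points.** Let $Z$ take finitely many values in $[-1,1]$. Choose a positive atom and a negative atom, and remove from them masses whose first moments cancel, until one atom is exhausted. Repeating this writes the law of $Z$ as a mixture of mean-zero two-point laws and of point masses that all lie on one side of zero. The point masses contribute exactly $|\mathbb EZ|$ to $\mathbb E|Z|$.

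Suppose that functions $\phi,\psi$ on $[-1,1]$ satisfy $\phi(t)^2\le|t|$, $\psi\ge0$, and
$$(\mathbb E\phi(Z))^2\le\mathbb E\psi(Z)\quad\text{for every mean-zero two-point }Z.\tag{3}$$
Jensen's inequality over the mixture then gives $(\mathbb E\phi(Z))^2\le\mathbb E\psi(Z)+|\mathbb EZ|$ for every finitely valued $Z$. Apply this to the law of $V$ given $\hat y$, average over $\hat y$, and use (1) for $\phi\circ v$:
$$\gamma^2\,\mathbb E\phi(V)^2\le\mathbb E\psi(V)+\delta.\tag{4}$$

**The two-point computation.** Up to an overall sign, a mean-zero two-point variable equals $\alpha>0$ with probability $g/(1+g)$ and $-g\alpha$ otherwise, for some $g\ge1$. If $\phi$ is odd and $\phi(g\alpha)=g^{r'/2}\phi(\alpha)$, then
$$\mathbb E\phi(Z)=\phi(\alpha)\frac{g-g^{r'/2}}{1+g},\qquad \mathbb E\phi(Z)^2=\phi(\alpha)^2\frac{g+g^{r'}}{1+g}.$$
Hence
$$(\mathbb E\phi(Z))^2=F(g,r')^2\;\mathbb E\phi(Z)^2.\tag{5}$$

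**The case $\gamma>1/\sqrt2$.** Take $\phi(t)=\operatorname{sign}(t)\sqrt{|t|}$, so that $r'=1$. By (5) and Lemma 1, (3) holds with $\psi(t)=|t|/2$. Then (4) reads $(\gamma^2-\frac12)\mathbb E|V|\le\delta$, which is (2).

**The case $\gamma<1/\sqrt2$.** Let $r=1/\kappa\in(1,2)$ and $\eta=(\gamma/2)^{2/(r-1)}$. For $\varepsilon>0$, take
$$\phi(t)=t\max(|t|,\varepsilon)^{r/2-1},\qquad \psi(t)=\gamma^2\phi(t)^2\Big(1-\tfrac34\mathbf 1\{|t|\le\eta\varepsilon\}\Big).$$
Then $\phi(t)^2\le|t|^r\le|t|$. Also $\phi(g\alpha)/\phi(\alpha)\in[g^{r/2},g]$, so (5) holds with some $r'\in[r,2]$. We check (3) in three situations.

- If $\alpha>\eta\varepsilon$, then $\psi=\gamma^2\phi^2$ at both atoms, and $F(g,r')\le\Gamma(r)=\gamma$.
- If $\alpha\le\eta\varepsilon$ and $g\alpha\le\varepsilon$, then both atoms lie where $\phi$ is linear, so $\mathbb E\phi(Z)=0$.
- If $\alpha\le\eta\varepsilon$ and $g\alpha>\varepsilon$, then $g>1/\eta$. Thus $F(g,r')\le g^{(1-r)/2}\le\gamma/2$, while $\psi\ge\gamma^2\phi^2/4$ everywhere.

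Now (4), with $h=\eta\varepsilon$, gives
$$\mathbb E[V^2\mathbf 1\{|V|\le h\}]\le H_0\,\delta\,h^{2-r}\quad\text{for all }h>0,\qquad H_0=\frac{4\eta^{r-2}}{3\gamma^2}.$$
Therefore $\mathbb E[|V|\mathbf 1\{h/2<|V|\le h\}]\le2H_0\delta h^{1-r}$. Summing over $h=2^i\delta^\kappa$ for $i\ge1$ yields
$$\mathbb E|V|\le\Big(1+\frac{2H_0}{2^{r-1}-1}\Big)\delta^\kappa.\qquad\square$$

### 4.2 An estimator

Theorem 2 does not immediately give a good estimator, since sampling noise alone perturbs $Cw$ by as much as $\sqrt{k/n}$ in $\ell_1$. We remove the first-order effect of this noise by also solving the transposed system $C^\top\beta=a$. Theorem 2 determines how large $\beta$ must be allowed to be.

> **Algorithm 1.**
>
> 1. Split the labeled data into two halves of size $N=\lfloor n/2\rfloor$. Set $\tau=22\log N/(\gamma^2N)$, $\delta=k\tau$ and $\Lambda=H\delta^{\kappa-1}$.
> 2. Compute the empirical $\hat C,\hat a,\hat\nu,\hat\nu'$ from the first half, and $\hat\mu$ from the unlabeled data. Put
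> $$\hat d_j=\hat\nu_j+\tau,\qquad \hat d'_i=\hat\nu'_i+\tau,\qquad \hat\pi_j=\tau+\tau\sum_i\hat C_{ij}/\hat d'_i.$$
> 3. Let $\hat w$ minimize $\|\hat Cv-\hat\mu\|_{1/\hat d'}^2+\|v\|_{\hat\pi}^2$ over $v\in\mathbb R^k$.
> 4. Let $\hat\beta$ minimize $\|\hat a-\hat C^\top v\|_{1/\hat d}$ over $\|v\|_\infty\le\Lambda$.
> 5. Output the following value, clipped to $[0,1]$:
> $$\hat\theta=\hat\beta^\top\hat\mu+\frac1N\sum_{(x,y)\in\text{second half}}\hat w_y\big(\ell(x,y)-\hat\beta_{f(x)}\big).$$

Steps 3 and 4 are convex least squares problems, and neither requires $\hat C$ to be invertible.

**Theorem 3 (Error bound).** *Under A.1–A.3, for all $n\ge4$ and $m\ge1$, Algorithm 1 satisfies*
$$\mathbb E|\hat\theta-\theta|\ \lesssim\ \frac1{\sqrt n}+\frac1{\sqrt m}+\Big(\frac{k\log n}{n}\Big)^{\kappa}.$$

The number of classes enters only through the labeled sample, and the smallest class frequency does not enter at all.

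*Proof.* If $\delta>1$, clipping makes the claim trivial. Assume $\delta\le1$. Then $k/N\le\delta$, $\Lambda\ge1$, and $\Lambda^2\delta=H^2\delta^{2\kappa-1}\lesssim1$.

**A bounded solution of the transposed system.** By the minimax theorem, the bound $|a_j|\le\nu_j$, and (2),
$$\min_{\|\beta\|_\infty\le\Lambda}\|a-C^\top\beta\|_1=\max_{\|v\|_\infty\le1}\big(a^\top v-\Lambda\|Cv\|_1\big)\le\sup_{t\ge0}(Ht^\kappa-\Lambda t)\le\Lambda\delta.$$
The last step holds because $Ht^\kappa\le\Lambda\delta$ for $t\le\delta$ and $Ht^\kappa\le\Lambda t$ for $t\ge\delta$. Fix a minimizer $\beta$. Since $|(a-C^\top\beta)_j|\le2\Lambda\nu_j$, we get
$$\|a-C^\top\beta\|_{1/\nu}^2\le2\Lambda^2\delta,\qquad \|\beta\|_{\nu'}\le\gamma^{-1}\|C^\top\beta\|_{1/\nu}\lesssim1.\tag{6}$$

**A good event.** Define $d,d',\pi$ as in step 2, with population quantities in place of empirical ones. Note that $\sum_j\pi_j\le2\delta$. Let $\tilde\pi_j=\tau+\tau\sum_i\hat C_{ij}/d'_i$.

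Each of $\hat d_j,\hat d'_i,\tilde\pi_j$ equals $\tau$ plus an average of $N$ iid variables in $[0,1]$. By the scalar case of Lemma 8, each deviates from its mean by more than half that mean with probability at most $2e^{-3N\tau/28}\le2N^{-2}$.

Next, the random matrix $Z=e_{\hat y}e_y^\top/\sqrt{d'_{\hat y}d_y}$ has norm at most $1/\tau$. The matrices $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ are diagonal, with entries at most $1/\tau$. By Lemma 8, except with probability $2ke^{-3N\tau\gamma^2/32}\le2kN^{-2}$,
$$\|(\hat C-C)v\|_{1/d'}\le\tfrac\gamma2\|v\|_d\quad\text{and}\quad\|(\hat C-C)^\top v\|_{1/d}\le\tfrac\gamma2\|v\|_{d'}\quad\text{for all }v.\tag{7}$$

Let $\Omega$ be the event that none of these bounds fails. It depends only on the first half, and $\mathbb P(\Omega^c)\le8k/N^2\le8/N$. On $\Omega$, the entries of $\hat d,\hat d',\hat\pi$ are within a factor $4$ of those of $d,d',\pi$. It suffices to bound the unclipped error on $\Omega$.

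**The penalty restores conditioning.** By Cauchy–Schwarz,
$$\|Cv\|_{1/\nu'}^2-\|Cv\|_{1/d'}^2=\sum_i\frac{\tau}{d'_i}\frac{(Cv)_i^2}{\nu'_i}\le\sum_{i,j}\frac\tau{d'_i}C_{ij}v_j^2.$$
Together with (1), this gives $\gamma^2\|v\|_d^2\le\|Cv\|_{1/d'}^2+\|v\|_\pi^2$. The same argument applies to $C^\top$, with a penalty vector whose entries also sum to at most $2\delta$. So by (7), on $\Omega$,
$$\tfrac\gamma2\|v\|_d\le\|\hat Cv\|_{1/d'}+\|v\|_\pi,\qquad \tfrac\gamma2\|v\|_{d'}\le\|\hat C^\top v\|_{1/d}+\sqrt{2\delta}\,\|v\|_\infty.\tag{8}$$

**Error of the weights.** Step 3 has the form $\hat w=M\hat\mu$ for a matrix $M$ determined by the first half. For any $z$ and $v$, the Pythagorean identity for least squares gives
$$\|\hat C(Mz-v)\|_{1/\hat d'}^2+\|Mz-v\|_{\hat\pi}^2\le\|\hat Cv-z\|_{1/\hat d'}^2+\|v\|_{\hat\pi}^2.$$
By (8), on $\Omega$ we therefore have $\|Mz-v\|_d\lesssim\|\hat Cv-z\|_{1/d'}+\|v\|_\pi$. Taking $v=0$ and passing to the adjoint shows that
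$$\|M^\top z\|_{d'}\lesssim\|z\|_{1/d}\quad\text{for all }z.\tag{9}$$
Taking $v=w$ and $z=\mu$, and writing $\tilde w=M\mu$, shows that
$$\|\tilde w-w\|_d\lesssim\xi_1:=\|(\hat C-C)w\|_{1/d'}+\sqrt\delta.$$
Coordinate $i$ of $\hat Cw$ has variance at most $W^2\nu'_i/N$, so $\mathbb E\xi_1^2\lesssim\delta$.

**Error of $\hat\beta$.** Since $\beta$ is feasible in step 4, $\|\hat C^\top(\hat\beta-\beta)\|_{1/\hat d}\le2\|\hat a-\hat C^\top\beta\|_{1/\hat d}$. By (8), on $\Omega$,
$$\|\hat\beta-\beta\|_{d'}\lesssim\xi_2:=\|\hat a-\hat C^\top\beta\|_{1/d}+\Lambda\sqrt\delta.$$
Coordinate $j$ of $\hat a-\hat C^\top\beta$ has variance at most $4\Lambda^2\nu_j/N$. With (6), this gives $\mathbb E\xi_2^2\lesssim\Lambda^2\delta\lesssim1$.

Put $\rho=a-C^\top\hat\beta$. Jensen's inequality gives $\|C^\top v\|_{1/\nu}\le\|v\|_{\nu'}$ for all $v$. Hence, by (6), on $\Omega$,
$$\|\rho\|_{1/d}\lesssim\xi_2,\qquad\|\hat\beta\|_{\nu'}\lesssim1+\xi_2.$$

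**Combining the errors.** Let $\hat\rho$ be the average of $e_y(\ell(x,y)-\hat\beta_{\hat y})$ over the second half. Its mean given the first half is $\rho$. Since $\theta=\rho^\top w+\hat\beta^\top\mu$, the unclipped error is
$$\hat\theta-\theta=\rho^\top(\tilde w-w)+(\hat\rho-\rho)^\top\tilde w+(M^\top\hat\rho+\hat\beta)^\top(\hat\mu-\mu).$$

On $\Omega$, the first term has absolute value $\lesssim\xi_1\xi_2$, and $\mathbb E\xi_1\xi_2\lesssim\Lambda\delta=H\delta^\kappa$.

Given the first half, on $\Omega$, the second term has second moment at most
$$\frac1N\mathbb E_P\big[\tilde w_y^2(\ell-\hat\beta_{\hat y})^2\big]\le\frac2N\Big(W^2(1+\|\hat\beta\|_{\nu'})^2+4\Lambda^2\|\tilde w-w\|_\nu^2\Big)\lesssim\frac{1+\xi_2^2+\Lambda^2\xi_1^2}{N}.$$
The expectation of this bound is $\lesssim1/N$.

For the third term, condition on all labeled data and use $\mu_i\le W\nu'_i$. By (9), on $\Omega$ its second moment is at most
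$$\frac Wm\|M^\top\hat\rho+\hat\beta\|_{\nu'}^2\lesssim\frac{1+\xi_2^2+\|\hat\rho-\rho\|_{1/d}^2}{m}.$$
Finally, $\mathbb E\|\hat\rho-\rho\|_{1/d}^2\le4\Lambda^2k/N\lesssim1$, so the expectation of this bound is $\lesssim1/m$. $\square$

### 4.3 A matching lower bound

**Theorem 4 (Lower bound).** *Let $k\ge4$, $n\ge k\log k$ and $m\ge1$. Take $\mathcal X=\mathcal Y$ and $f(x)=x$. Let $\theta$ be either the target error rate of $f$ or the target prevalence of one fixed class. For every estimator, there are $P,Q$ satisfying A.1–A.3 with $W=2$ such that*
$$\mathbb E|\hat\theta-\theta|\ \gtrsim\ \frac1{\sqrt n}+\frac1{\sqrt m}+\Big(\frac{k}{n\log k}\Big)^{\kappa}.$$
*In these instances, $f$ is the Bayes classifier for $P$, and the fixed class has source frequency $\gtrsim1$. The first and third terms remain even if $q(x)$ is known exactly.*

Since $\hat y=x$, neither access to the raw features nor retraining the predictor can help. The proof builds the cascade described in the introduction.

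**Construction.** If $\gamma<1/\sqrt2$, let $g>1$ maximize $F(\cdot,1/\kappa)$ and put $R=g^{1/\kappa}>g$. Otherwise put $g=(1+\gamma)/(1-\gamma)$ and $R=1$. In both cases,
$$\frac{g-\sqrt R}{G}=\gamma,\qquad\text{where }G=\sqrt{(1+g)(g+R)}.$$

Choose an integer $B\ge1$ and reals $U\ge1$, $u>0$ such that $2gUBu\le1/4$ and $Bu$ is below a small constant depending on $\gamma$. If $R>1$, let $L$ be the largest integer with $BuR^L\le\frac{R-1}{4R(g+1)}$. If $R=1$, let $L=1$. Put $s=BuR^L$. Then
$$1\le L\lesssim\log\frac1{Bu},\qquad s(g+1)\sum_{l=0}^{L-1}R^{-l}\le\frac14,\qquad sg^{1-L}\asymp(Bu)^\kappa.\tag{10}$$
For $R>1$, the last relation follows from $s\asymp1$ and $g^{-L}=(Bu/s)^\kappa$.

Assume $k>L+2B$. We use *chain* classes $0,\dots,L-1$, and $B$ *rare* classes $b$, each with a *twin* $b'$. The remaining classes are *fillers*. Given parameters $t_b\in[1,U]$, define $P$ by
$$C_{ll}=sgR^{-l}\quad(0\le l<L),\qquad C_{l-1,l}=sR^{1-l}\quad(1\le l<L),$$
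$$C_{L-1,b}=Ru,\qquad C_{bb}=gut_b,\qquad C_{b'b'}=gu(2U-t_b).$$
The total of these entries is at most $1/2$ and does not depend on $t$. The fillers share the remaining mass equally, on the diagonal. All other entries are zero.

Given weights $w_b\in[0,1]$ for the rare classes, with average $z$, define $Q$ by label shift with
$$w_l=1+(-g)^{l-L}(z-1),\qquad w_{b'}=0.$$
The fillers receive the common weight that makes $Q$ a probability distribution.

**Lemma 5.** *In this construction:*

1. *A.1–A.3 hold with $W=2$, and $f$ is the Bayes classifier for $P$.*
2. *The target feature distribution depends on the $t_b$ and $w_b$ only through the entries $\mu_b=gut_bw_b$. Its chain entries are constant.*
3. *Both $q(y=0)$ and the target error rate of $f$ are fixed affine functions of $z$, with slopes of magnitude $\asymp(Bu)^\kappa$.*

*Proof.* The marginals are $\nu_0=sg$, $\nu_l=s(g+R)R^{-l}$ for $l\ge1$, and
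$$\nu'_l=s(g+1)R^{-l},\qquad \nu_b=u(R+gt_b),\qquad\nu'_b=gut_b.$$
Thus $A_{ll}=g/G$ for $l\ge1$, $A_{00}=\sqrt{g/(g+1)}$, and $A_{bb}\ge\sqrt{g/(g+R)}$. Twins and fillers have diagonal entry $1$. So every diagonal entry of $A$ is at least $g/G$.

Off the diagonal, $A_{l-1,l}=\sqrt R/G$, and
$$\sum_bA_{L-1,b}^2=\frac1B\sum_b\frac{R}{(g+1)(R+gt_b)}\le\frac R{G^2}.$$
The rows of the off-diagonal part have disjoint supports, so its operator norm is at most $\sqrt R/G$. Hence $\sigma_{\min}(A)\ge(g-\sqrt R)/G=\gamma$. Since $g>1$, each row of $C$ is largest on the diagonal, so $f$ is the Bayes classifier.

Write $w_L=z$. For $0\le l<L$,
$$\mu_l=sR^{-l}(gw_l+w_{l+1})=s(g+1)R^{-l}.$$
Also $\mu_b=gut_bw_b$ and $\mu_{b'}=0$, and the fillers share the rest. This proves part 2. The non-filler target mass is at most the non-filler source mass, so the filler weight lies in $[1,2]$. The chain weights lie in $[0,2]$. This completes part 1.

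Finally, $q(y=0)=sgw_0$ has slope of magnitude $sg^{1-L}$ in $z$. The error rate is $\sum_{l=1}^LsR^{1-l}w_l$, whose slope is
$$s(-g)^{1-L}\sum_{l=0}^{L-1}(-g/R)^l.$$
The sum equals $1$ if $L=1$, and lies in $[1-g/R,1]$ if $R>g$. Part 3 now follows from (10). $\square$

*Proof of the converse in Theorem 2.* Take $B=U=t_b=1$, $u=\delta/g$ and $k=L+3$. Let $v_b=1$, $v_l=(-g)^{l-L}$, and $v=0$ elsewhere. The only nonzero entry of $Cv$ is $(Cv)_b=\delta$, while $\nu_0|v_0|=sg^{1-L}\asymp\delta^\kappa$. $\square$

*Proof of Theorem 4.* We treat the parametric terms first, using class $0$ as the fixed class.

**The parametric terms.** The proof of Lemma 5 also applies, for any $\gamma$, with $R=L=B=1$ and $g=(1+\gamma)/(1-\gamma)$. Both slopes then have magnitude $u$. Take $U=2$ and let $u$ be a small constant.

Compare $t_b=1$ with $t_b=1+c/\sqrt n$, setting $w_b=1/t_b$. The target feature distributions coincide, the sources have $\chi^2$ divergence $\lesssim c^2/n$, and the values of $\theta$ differ by $\asymp c/\sqrt n$. For small $c$, Le Cam's two-point bound gives the term $n^{-1/2}$.

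Next fix $t_b=w_b=1$, and move target mass $c/\sqrt m$ from class $0$ to class $b$. The feature distributions have $\chi^2$ divergence $\lesssim c^2/m$. The two classes have error rates $0$ and $1/(g+1)$, so either choice of $\theta$ changes by $\asymp c/\sqrt m$. This gives the term $m^{-1/2}$.

**Parameters for the third term.** If $k$ is bounded by a constant, or $n\ge k^{2\kappa/(2\kappa-1)}$, then $(k/n)^\kappa\lesssim n^{-1/2}$ and we are done. So assume that $k$ is large and $\log n\lesssim\log k$. Use the construction with
$$B=\lfloor k/4\rfloor,\qquad D=\lceil\log k\rceil,\qquad U=11D^2,\qquad u=\frac{D}{e^2n(R+2gU)}.$$
Then $Bu\asymp k/(n\log k)\le1/\log^2k$ and $2gUBu\le BD/(e^2n)\le1/4$. Also $L\lesssim\log k$, so $L+2B<k$ for large $k$.

By Lemma 7, there are two laws on $[1,U]$ whose first $D$ moments agree and whose means of $1/t$ differ by at least $1/4$. Call these means $z_0$ and $z_1$. Under prior $i\in\{0,1\}$, draw the $t_b$ independently from law $i$, and set $w_b=1/t_b$.

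**The priors are hard to distinguish.** By Lemma 5, $q(x)$ is the same for all $t$. Each pair of classes $\{b,b'\}$ has source mass $u(R+2gU)=D/(e^2n)$, also independent of $t$.

For each labeled point, reveal the pair containing its label, or the whole point if there is no such pair. This information has the same law under both priors. Given it, different pairs are independent. If a pair received at most $D$ points, the probability of any outcome in it is a polynomial of degree at most $D$ in $t_b$. That probability therefore has the same average under both priors.

The total variation distance between the two data distributions is thus at most the probability that some pair receives more than $D$ points. This is at most
$$B\binom n{D+1}\Big(\frac{D}{e^2n}\Big)^{D+1}\le Be^{-(D+1)}\le\frac12.$$

It follows that every estimator $\hat z$ has $\mathbb E_0|\hat z-z_0|+\mathbb E_1|\hat z-z_1|\ge1/8$. Under prior $i$, we have $\mathbb E_i|z-z_i|\le1/(2\sqrt B)$. So for some $t$,
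$$\mathbb E|\hat z-z|\ge\frac1{16}-\frac1{2\sqrt B}\ge\frac1{32}.$$
Lemma 5(3) converts this into an error $\gtrsim(Bu)^\kappa$ for $\theta$.

**Class $0$ is common.** If $R>1$, then $\nu_0=sg\asymp1$. If $R=1$, modify the instances by moving mass $1/4$ from the fillers to the cell $(x,y)=(0,0)$, in both $P$ and $Q$. Class $0$ occupies only that cell, so A.1 is preserved. The entry $A_{00}$ increases and the other entries of its row decrease, so the proof of A.3 still applies. The new weight of class $0$ lies between its old weight and $1$. Before the modification, the non-filler source mass is at most $s(g+1)+BD/(e^2n)\le1/4$ for large $k$, so the new filler weight is at most $2$. The modification does not depend on $t$ and leaves both slopes unchanged, so the argument above applies. $\square$

## 5 Application of the results

### 5.1 When does the root-$n$ rate begin?

Take $m\ge n\ge k\log k$. By Theorems 3 and 4, the worst-case error is of order $n^{-1/2}$ once
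$$n\ \ge\ k^{2\kappa/(2\kappa-1)},$$
and not before, up to logarithmic factors. The power of $k$ grows without bound as $\gamma\to0$.

| Predictor quality $\gamma$ | $\approx0.074$ | $\approx0.221$ | $1/3$ | $\approx0.447$ | $>1/\sqrt2$ |
|---|---|---|---|---|---|
| Exponent $\kappa$ | $5/9$ | $2/3$ | $3/4$ | $5/6$ | $1$ |
| Labels for the root-$n$ rate | $k^{10}$ | $k^4$ | $k^3$ | $k^{5/2}$ | $k^2$ |

The decimals are numerical values of $\Gamma(1/\kappa)$. The middle column is exact. With $h=g^{1/3}+g^{-1/3}$, one has $F(g,4/3)^2=(h-2)/((h+2)(h-1))$, whose maximum is $1/9$, at $h=4$.

### 5.2 Approximate label shift

The same exponent governs small violations of A.1, such as a fraction $\delta$ of corrupted test points.

**Proposition 6.** *Suppose that $P$ satisfies A.3, and that $P$ and $q(x)$ are known exactly. Suppose that $Q$ is within total variation distance $\delta$ of some $Q^\circ$ satisfying A.1 and A.2. For $\gamma\ne1/\sqrt2$ and small $\delta$, the best achievable error for $\theta$, in the worst case over $k$ and $\ell$, is $\asymp\delta^\kappa$.*

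*Proof.* Let $w^\circ$ be the weights of $Q^\circ$, and let $\hat w$ minimize $\|Cv-\mu\|_1$ over $[0,W]^k$. Since $\|Cw^\circ-\mu\|_1\le2\delta$, we have $\|C(\hat w-w^\circ)\|_1\le4\delta$. Theorem 2 gives
$$|a^\top\hat w-\theta|\le\delta+HW(4\delta/W)^\kappa.$$

For the lower bound, use the construction with $B=U=t_b=1$ and $u=\delta/g$. Let $Q_0$ and $Q_1$ be the targets with $w_b=0$ and $w_b=1$. Form $Q_1'$ from $Q_1$ by spreading the mass $\delta$ of the cell $(b,b)$ equally over the filler cells. By Lemma 5, $Q_1'$ and $Q_0$ have the same feature distribution, while their prevalences of class $0$ differ by $\asymp\delta^\kappa$. $\square$

## 6 Discussion

**Low recall drives the cascade.** Suppose, in addition to A.3, that every class is predicted correctly with probability at least $(1+\eta)/2$. The triangle inequality gives $\|Cv\|_1\ge\eta\sum_j\nu_j|v_j|$. So (2) holds with exponent $1$, and the proof of Theorem 3 gives a third term of order $k\log n/n$, with a constant depending on $\eta$. Exponents below one therefore require classes whose recall is close to or below one half. Theorem 4 shows that the Bayes classifier can have such classes.

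**Soft predictors.** The proof of (2) uses only (1). It remains valid when $\hat y$ is replaced by any statistic of $x$ that satisfies (1), including a vector of probabilities. In that case $\|Cv\|_1$ is replaced by $\mathbb E|\mathbb E[v(y)\mid\hat y]|$. We have proved Theorem 3 only for hard predictors.

**Future work.** The third terms of Theorems 3 and 4 differ by a factor $(\log n\log k)^\kappa$, which we have not closed. At $\gamma=1/\sqrt2$ we know the exponent but not the lower-order factors. Algorithm 1 needs a valid value of $\gamma$, and its constants are not tuned for practice. Adapting to an unknown $\gamma$ is open.

## A Proofs

*Proof of Lemma 1.* For $g>1$, the numerator of $F$ is nonnegative and strictly decreasing in $r$, and the denominator is increasing. Also $F(1,r)=F(g,2)=0$ and
$$F(g,r)\le g/\sqrt{g\cdot g^r}=g^{(1-r)/2}.$$
Thus $F(g,r)\to0$ as $g\to\infty$, locally uniformly in $r\in(1,2]$. So $\Gamma$ is continuous on $(1,2]$. For $1<r<2$, the supremum is positive and attained at some $g>1$. Evaluating $F$ at that $g$ and a smaller $r$ shows that $\Gamma$ is strictly decreasing.

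Finally, $F(g,1)=(\sqrt g-1)/\sqrt{2(1+g)}$ has supremum $1/\sqrt2$. Exchanging suprema gives $\sup_{r>1}\Gamma(r)=\Gamma(1)$, which is continuity at $1$. $\square$

The next lemma is standard (compare Wu & Yang, 2019), and we include a proof for completeness.

**Lemma 7.** *For an integer $D\ge1$ and $U=11D^2$, there are two probability laws on $[1,U]$ whose moments agree up to order $D$ and whose means of $1/t$ differ by at least $1/4$.*

*Proof.* Suppose a polynomial $S$ of degree at most $D$ is within $1/8$ of $1/t$ on $[1,U]$. Then $|S|\le9/8$ there, and $S(1)-S(2)\ge1/4$. Markov's inequality for polynomials gives
$$|S'|\le\frac{2D^2}{U-1}\cdot\frac98\le\frac9{40}<\frac14,$$
which is a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm $1$ therefore annihilates all such polynomials and integrates $1/t$ to at least $1/8$. Its positive and negative parts each have mass $1/2$. Doubling them gives the two laws. $\square$

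## B Concentration inequalities

**Lemma 8 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** *Let $Z_1,\dots,Z_N$ be iid copies of a random $k\times k$ matrix $Z$. Suppose $\|Z-\mathbb EZ\|\le K$ almost surely and $\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}\le\sigma^2$. Then for all $t>0$,*
$$\mathbb P\Big(\Big\|\frac1N\sum_{i=1}^NZ_i-\mathbb EZ\Big\|\ge t\Big)\le2k\exp\Big(-\frac{Nt^2/2}{\sigma^2+Kt/3}\Big).$$

The proof of Theorem 3 uses this twice. For a scalar in $[0,1]$ with mean $z$, it takes $K=1$, $\sigma^2=z$ and $t=(z+\tau)/2$. For (7), it takes $K=2/\tau$, $\sigma^2=1/\tau$ and $t=\gamma/2$.
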